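# Nonparametric Estimation of Overlap with Countably Many Crossings: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the overlap of two univariate densities that may cross countably often at unknown points. Suppose that the line splits into intervals on each of which one density dominates, and that the $i$-th interval has pooled probability at most $m_i$. We assume that $1=m_1=m_2\ge m_3\ge\cdots>0$ and that $i^am_i$ is decreasing up to a constant factor for some $a>1$. We show that the minimax risk, with $n$ observations from each density, has exact order $\sum_i\min\{m_i,\sqrt{m_i/n}\}$. Root-$n$ estimation is therefore possible if and only if $\sum_i\sqrt{m_i}<\infty$. When this series diverges, every sequence of estimators fails to be root-$n$ consistent at some fixed pair of smooth positive densities in the class whose contact points are isolated. A penalized rank statistic attains the minimax rate. If the intervals are known, bias correction gains a logarithmic factor, as it does for other nonsmooth functionals. Our lower bound shows that this gain is lost entirely when they are unknown.

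*Some key words:* Bias correction; Branching process; Minimax lower bound; Overlap coefficient; Total variation distance

*JEL Classification Number:* C13, C14.

## 1 Introduction

Two groups are polarized to the extent that their outcome distributions have little in common. For groups with densities $f$ and $g$, the common part is measured by the overlap

$$\theta=\int\min\{f(x),g(x)\}\,dx=1-\tfrac12\int|f(x)-g(x)|\,dx .$$

This index goes back to Weitzman (1970), and Anderson (2004) used it to study polarization. The quantity $\theta/2$ is also the Bayes error for classifying two equally likely populations.

Anderson, Linton and Whang (2009), henceforth ALW, develop a root-$n$ theory for a kernel estimator of $\theta$. They organize the problem around the contact set $\{f=g>0\}$. If this set has positive measure, they correct the estimator for bias. If it consists of countably many isolated points, they regard the problem as standard. We ask how many crossings a root-$n$ theory can tolerate, and how much any bias correction can help beyond that point.

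Previous work suggests that it should help by a logarithmic factor. Consider the $L_1$ distance from an unknown discrete law to a known one with masses $q_i$. The plug-in estimator has worst-case error of order $\sum_i\min\{q_i,\sqrt{q_i/n}\}$. Jiao, Han and Weissman (2018), extending Valiant and Valiant (2011), show under conditions relating $n$ to the masses that the best estimator replaces $n$ by $n\log n$. They find the same gain when both laws are unknown. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020) obtain logarithmic gains for $L_1$ norms in Gaussian models. Diakonikolas, Kane and Nikishkin (2015) allow finitely many crossings at unknown points, but study testing of $f=g$. With no restriction on the densities, no uniform rate is possible; see Antos, Devroye and Györfi (1999).

We restrict only the pooled probabilities of the intervals on which one density dominates, bounding them by a sequence $m_i$ with the regular decay described in the abstract. Our main result is that *no estimator improves on the plug-in order $\sum_i\min\{m_i,\sqrt{m_i/n}\}$ by more than a constant*. For example, if $m_i\asymp i^{-2}(\log i)^{-b}$, root-$n$ estimation is possible exactly when $b>2$. If the intervals were known, $b>1$ would suffice.

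The lower bounds behind the logarithmic rates above perturb a fixed grid of cells independently. Here we hide the crossings on a random Cantor-type set, using a new moment-matching step at every generation of a branching process.

## 2 Estimation

Let $P$ and $Q$ have densities $f$ and $g$ on $\mathbb R$, and let $H=(P+Q)/2$. A *sign partition* is a finite or countable family of disjoint intervals $I_1,I_2,\ldots$ with $\sum_iH(I_i)=1$, on each of which either $f\ge g$ a.e. or $f\le g$ a.e. For a sequence $m=(m_i)$, let $\mathcal F(m)$ be the set of pairs having a sign partition with $H(I_i)\le m_i$ for all $i$. Like $\theta$, this class is invariant under smooth increasing changes of scale.

We observe $X_1,\ldots,X_n$ from $f$ and $Y_1,\ldots,Y_n$ from $g$. Estimators may be randomized. Define

$$\mathcal R_n(m)=\inf_{\hat\theta}\sup_{(f,g)\in\mathcal F(m)}E|\hat\theta-\theta|,\qquad r_n(m)=\sum_{i\ge1}\min\Big\{m_i,\sqrt{m_i/n}\Big\}.$$

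Our benchmark estimator is as follows. Let $N$ be the largest power of two not exceeding $n$. Toss a fair coin $N$ times. At each head, take the next unused $X$ and label it $+1$. At each tail, take the next unused $Y$ and label it $-1$. Sort these observations as $\xi_1<\cdots<\xi_N$, with labels $S_1,\ldots,S_N$. Set

$$\tilde\theta=1-\Gamma/N,\qquad \Gamma=\max_{\mathcal V}\sum_{v\in\mathcal V}\Big(\Big|\sum_{t\in v}S_t\Big|-4\sqrt{|v|}\Big),\tag{1}$$

where $\mathcal V$ ranges over the partitions of $\{1,\ldots,N\}$ into dyadic intervals.

After sorting, one pass up the dyadic tree computes $\Gamma$. Scott and Nowak (2006) use similar square-root penalties for classification trees. The penalty in (1) has no logarithmic factor, which matters for the exact rate.

## 3 Asymptotic Properties

ASSUMPTIONS.

(A1) The two samples are i.i.d. and mutually independent.

(A2) $1=m_1=m_2\ge m_3\ge\cdots>0$. There are $a>1$ and $C_0\ge1$ such that $m_l\le C_0(i/l)^am_i$ whenever $l\ge i$.

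The normalization $m_1=m_2=1$ places all single-crossing pairs in $\mathcal F(m)$. The decay condition holds for every regularly varying sequence of index below $-1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

THEOREM 1. *Under Assumptions A1 and A2 there is $c>0$, depending only on $a$ and $C_0$, such that*

$$\mathcal R_n(m)\ge c\,r_n(m)\qquad\text{for all }n\ge1 .$$

*The bound remains true if $\mathcal F(m)$ is restricted to infinitely differentiable pairs with $f+g=2\varphi$.*

THEOREM 2. *Under Assumption A1, for every pair $(f,g)$ and every sign partition of it,*

$$E|\tilde\theta-\theta|\le43\sum_i\min\Big\{H(I_i),\sqrt{H(I_i)/n}\Big\}.$$

*Consequently, under A1 and A2, $\mathcal R_n(m)\asymp r_n(m)$, and $\mathcal R_n(m)=O(n^{-1/2})$ if and only if $\sum_i\sqrt{m_i}<\infty$.*

The limit theory of ALW concerns a fixed pair of densities. The same series marks the limit of such pointwise results.

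THEOREM 3. *Let Assumptions A1 and A2 hold, with $\sum_i\sqrt{m_i}=\infty$. For every sequence of estimators $\hat\theta_n$ there is a single pair $(f,g)\in\mathcal F(m)$ such that:*

*(i) $f$ and $g$ lie between $\varphi/2$ and $3\varphi/2$, and each of their derivatives exists and is bounded;*

*(ii) the contact set has finitely many points in every bounded interval;*

*(iii) $\sqrt n(\hat\theta_n-\theta)$ is not bounded in probability.*

Remarks.

1. The estimator $\tilde\theta$ does not use $m$. It is therefore rate optimal over all classes satisfying A2 simultaneously.

2. The condition $\sum_i\sqrt{m_i}<\infty$ is familiar from the Borisov–Durst theorem, where it characterizes the uniform central limit theorem on a countable space (Dudley, 1999). That theorem concerns the empirical measure. Theorems 1 and 3 concern all estimators of one scalar.

3. When the contact set is null, Assumption A5 in the 2009 version of ALW imposes no restriction, and their Theorem 1 asserts a root-$n$ normal limit. The pair in our Theorem 3 meets their conditions on the densities. That assertion therefore needs a further condition, and no change of estimator removes the need. Their proof uses such a condition in its inequality (18).

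4. In the proof of Theorem 1, one of the two hypotheses that cannot be distinguished consists entirely of single-crossing pairs.

We next consider the discretized problem, in which a sign partition is supplied and only the signs and probabilities of its cells are unknown. The following bound is of the type found by Jiao, Han and Weissman (2018). We include it so that both problems can be compared under the same assumptions.

THEOREM 4. *Let Assumptions A1 and A2 hold, and fix disjoint intervals $I_1,I_2,\ldots$. There is an estimator $\check\theta$, depending on these intervals and on $m$, such that*

$$E|\check\theta-\theta|\le C\sum_i\min\Big\{m_i,\sqrt{\frac{m_i}{n\log(i+1)}}\Big\}$$

*whenever $(I_i)$ is a sign partition with $H(I_i)\le m_i$. The constant depends only on $a$ and $C_0$.*

## 4 Some Examples

Evaluating the two series gives the following rates.

| Order of $m_i$ | Unknown intervals (exact order) | Known intervals (upper bound) |
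|---|---|---|
| $i^{-a}$, $1<a<2$ | $n^{-(1-1/a)}$ | $(n\log n)^{-(1-1/a)}$ |
| $i^{-2}$ | $n^{-1/2}\log n$ | $n^{-1/2}(\log n)^{1/2}$ |
| $i^{-2}(\log i)^{-b}$, $1<b<2$ | $n^{-1/2}(\log n)^{1-b/2}$ | $n^{-1/2}$ |
| $i^{-2}(\log i)^{-2}$ | $n^{-1/2}\log\log n$ | $n^{-1/2}$ |
| $i^{-2}(\log i)^{-b}$, $b>2$ | $n^{-1/2}$ | $n^{-1/2}$ |

In the first four rows, not knowing the intervals makes the rate strictly slower. In the third and fourth, it decides whether root-$n$ estimation is possible.

## 5 Extensions

The least favorable pairs have a known pooled distribution. As the Appendix shows, they are equivalent to binary regressions with a uniform design, so the lower bounds also apply to estimating the Bayes error there. Multiplying both densities by a normal density in further coordinates extends the failure in Theorem 3 to smooth pairs on $\mathbb R^d$ with a null contact set.

Our results have three limitations. The lower bounds do not cover sequences that violate A2, such as those with arbitrarily long flat stretches on the logarithmic scale. Theorem 1 imposes no common bound on derivatives and no margin condition, and such conditions can permit faster rates. Finally, our constant $c$ is very small, so the results describe orders of magnitude rather than performance in small samples.

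## A Appendix

### A.1 Informal Discussion of the Proof Technique

We reduce the problem to estimating $\int\eta_-$, where $\eta$ is a regression function and $\eta_-=\max\{-\eta,0\}$. We want many cells on which $\eta$ is negative by a fixed fraction of the noise level, while the data appear to come from some $\eta\ge0$.

Packing these cells into a known grid would expose them to the estimator of Theorem 4. Scattering them thinly would leave many long gaps, and the gaps also count against $m$. The cells must therefore be clustered at every scale. The construction has three steps.

1. We regard the law of the data on a block of cells as an entire function $F_z$ of one parameter. For $z$ in a set $E\subset(0,1]$ it arises from nonnegative functions. At $z=-1$ it contains the negative cells.

2. We mix a small multiple of a high-order divided difference of $F_z$ into a background of nonnegative functions, and join many independent copies into a larger block. The divided difference is so small that the distance from the background decreases.

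3. The new family again arises from nonnegative functions, except for $z$ near the interpolation nodes. We delete these values from $E$ and repeat. The deleted measures are summable, so the size of the negative values never has to shrink.

A single matching step against nonnegative functions is the device of Juditsky and Nemirovski (2002). Priors on random paths in trees and lattices appear in Arias-Castro, Candès, Helgason and Zeitouni (2008). Deleting summably small parameter sets during an iteration is familiar from small-divisor problems. The nested matching in steps 2 and 3 appears to be new.

### A.2 Proof of the Main Theorems

**Reduction.** For $\eta:[0,1)\to[-\frac12,\frac12]$, put $u(x)=2\Phi(|x|)-1$ and

$$f(x)=\varphi(x)\{1+\operatorname{sgn}(x)\,\eta(u(x))\},\qquad g(x)=f(-x).\tag{2}$$

These are densities with $f+g=2\varphi$. The variables $X_i$ and $-Y_i$ all have density $f$. Applying $x\mapsto(u(x),\operatorname{sgn}x)$ to them shows that the data are equivalent to $2n$ independent pairs $(U,S)$, with $U$ uniform, $S=\pm1$ and $E(S\mid U)=\eta(U)$. Moreover,

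$$1-\theta=\int_0^1|\eta|=\int_0^1\eta+2\int_0^1\eta_- .\tag{3}$$

An interval $J\subset[0,1)$ corresponds to two intervals of the line, each of pooled probability $|J|/2$. In the *Poisson experiment*, the number of pairs $(U,S)$ is Poisson with mean $4n$. Given $\eta$, the data on disjoint intervals are then independent.

**Blocks.** Fix $q\in(1/a,1)$ and an integer $T\ge33$ such that $\alpha=1-25/T>q$. For $s\ge1$ define

$$M_s=2^{Ts},\quad p_s=2^{-25s},\quad k_s=M_sp_s,\quad L_s=\prod_{h\le s}M_h,\quad K_s=\prod_{h\le s}k_h=L_s^{\alpha},$$

and put $L_0=K_0=1$. Fix a smooth function $b:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$, and let $\kappa=\int b$.

A *cell*, or $0$-block, is an interval $[x,x+\ell)$. An *$s$-block* consists of $M_s$ adjacent $(s-1)$-blocks, and hence of $L_s$ cells of a common length. A cell has *value* $z\in[-1,1]$ if on it

$$\eta(u)=A\tau z\,b\big((u-x)/\ell\big),\qquad\tau=\min\{1,(n\ell)^{-1/2}\}.$$

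The constant $A\le\frac12$ is chosen in Lemma A2.

All our priors on cell values are finitely supported. A prior is *positive* if all values lie in $[\frac14,1]$. *Active* priors are defined recursively. The active prior on a cell gives it the value $-1$. Under an active prior on an $s$-block, the $M_s$ sub-blocks are independent. Each is drawn from an active prior with probability $p_s$, and from a positive prior otherwise. A block drawn from an active prior is called active.

The first lemma supplies the interpolation nodes. The second is the core of the argument.

**Lemma A1.** *Let $E\subset[0,1]$ be closed with Lebesgue measure $|E|\ge\frac12$, and let $s\ge1$. There are distinct $z_1,\ldots,z_{2s}\in E$ and a closed set $E'\subset E$ with $|E\setminus E'|\le2^{-s-2}$ such that the following holds. With*

$$w(z)=\prod_{i=1}^{2s}(z-z_i),\qquad c_i(z)=\frac{w(-1)}{(z-z_i)\,w'(z_i)},$$

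*every $z\in E'\cup\{-1\}$ satisfies $w(z)>0$ and $p_s|c_i(z)|\le1/(4s)$ for all $i$.*

**Lemma A2.** *There is $A\in(0,\frac12]$, depending only on $T$, with the following property. For all $n$, $\ell$ and $s\ge1$, an $s$-block carries an active prior and a positive prior whose marginal laws $F$ and $G$ in the Poisson experiment satisfy*

$$\chi^2(F\,\|\,G)\le2^{-3Ts}/100 .$$

**Forests.** Let $j_1=T-25$. For $j\ge j_1$, define $s(j)\ge1$ by $K_{s(j)}\le2^j<K_{s(j)+1}$. Then $d_j=2^j/K_{s(j)}$ is a power of two. *Forest $j$* consists of $d_j$ adjacent $s(j)$-blocks with cells of length

$$\ell_j=m_{2^{j+j_0}},$$

where $j_0$ is a large integer. It has $d_jL_{s(j)}\le2^{j/\alpha}$ cells.

Since $\ell_j\le C_02^{-a(j+j_0)}$ and $1/\alpha<a$, the forests have total length at most $\frac12$ when $j_0$ is large. We lay them end to end, in order, so that they fill an interval $[u_0,1)$. This arrangement does not depend on $n$.

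Put $C_1=2+4\sum_{h\ge0}L_{h+1}^qL_h^{-\alpha}$. This is finite because $L_h=2^{Th(h+1)/2}$ and $q<\alpha$. Say that $\eta$ is *tame* on forest $j$ if the forest can be split into intervals $J$, each a union of cells on which $\eta\ge0$ or $\eta\le0$, such that

$$\sum_J(|J|/\ell_j)^q\le C_12^j.\tag{4}$$

A nonnegative $\eta$ is tame, because the whole forest can be taken as one interval. Call $\eta:[0,1)\to[-\frac12,\frac12]$ *admissible* if it is nonnegative on $[0,u_0)$ and tame on every forest.

**Lemma A3.** *(a) If $j_0$ is large enough, depending only on $a$ and $C_0$, then the pair (2) belongs to $\mathcal F(m)$ for every admissible $\eta$.*

*(b) Take any finite set of forests, and draw their constituent $s(j)$-blocks independently from active priors. With probability at least $7/8$, every forest $j$ in the set is tame and has at least $2^{j-1}$ cells of value $-1$.*

We fix such a $j_0$ from now on.

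**Lemma A4.** *Let $\eta^0$ be admissible and let $\mathcal J$ be a finite set of forests. Suppose that*

$$\rho:=\frac{A\kappa}{2}\sum_{j\in\mathcal J}2^j\min\Big\{\ell_j,\sqrt{\ell_j/n}\Big\}\ge\frac4{\sqrt n}.$$

*For every estimator $\hat\theta$ there is an admissible $\eta$ under which $\Pr(|\hat\theta-\theta|\ge\rho/2)\ge1/4$. This $\eta$ equals $\eta^0$ outside the forests in $\mathcal J$, and is given by cell values in $[-1,1]$ inside them.*

**Proof of Theorem 1.** Write $\psi(x)=\min\{x,\sqrt{x/n}\}$. Since $m$ is nonincreasing and $\psi(m_i)\le n^{-1/2}$,

$$\sum_{j\ge j_1}2^j\psi(\ell_j)\ge2^{-j_0}\sum_{i\ge2^{j_0+j_1}}\psi(m_i)\ge2^{-j_0}\big(r_n(m)-2^{j_0+j_1}n^{-1/2}\big).$$

Hence there are constants $c_2,C_2>0$ such that, whenever $r_n(m)\ge C_2n^{-1/2}$, some finite $\mathcal J$ has $\rho\ge\max\{c_2r_n(m),4n^{-1/2}\}$. Lemma A4 with $\eta^0=0$ then gives $\mathcal R_n(m)\ge c_2r_n(m)/8$.

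If $r_n(m)<C_2n^{-1/2}$, compare $\eta=0$ with $\eta(u)=b(2u)/(2\sqrt n)$. Both pairs belong to $\mathcal F(m)$, and their overlaps differ by $\kappa/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $2n\int\eta^2\le\frac12$. Pinsker's inequality and the two-point bound give $\mathcal R_n(m)\ge\kappa/(32\sqrt n)$, which suffices.

All pairs used are smooth and satisfy $f+g=2\varphi$. ∎

**Proof of Theorem 2.** Before sorting, the labelled observations $(\xi,S)$ are i.i.d., with $\xi\sim H$ and $E(S\mid\xi)=\gamma(\xi)$, where $\gamma=(f-g)/(f+g)$. Also $E|\gamma(\xi)|=1-\theta$.

Condition on the $\xi$'s, so that the labels are independent. For a dyadic interval $v$, put

$$\zeta_v=\sum_{t\in v}\{S_t-\gamma(\xi_t)\},\qquad W_v=|v|^{-1/2}\max_{\mathcal V}\sum_{v'\in\mathcal V}\big(|\zeta_{v'}|-4\sqrt{|v'|}\big),$$

where the maximum is over dyadic partitions of $v$. If $v$ has halves $v_1$ and $v_2$, then

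$$W_v=\max\big\{|v|^{-1/2}|\zeta_v|-4,\ (W_{v_1}+W_{v_2})/\sqrt2\big\}.$$

For a singleton only the first term is present. By Hoeffding's lemma, the exponential of that term has mean at most $2e^{1/2-4}<1/16$. Independence of the halves and Jensen's inequality give, by induction,

$$Ee^{W_v}\le1/16+(1/8)^{\sqrt2}<1/8 .$$

With $v=\{1,\ldots,N\}$ we have $\Gamma\le\sum_t|\gamma(\xi_t)|+\sqrt N\,W_v$. Therefore

$$E\{\Gamma/N-(1-\theta)\}_+\le N^{-1/2}.\tag{5}$$

For the other direction, let $N_i$ observations fall in $I_i$. Their ranks form an integer interval. This interval is a union of dyadic intervals, at most two of each size, and the square roots of their sizes sum to at most $7\sqrt{N_i}$. Let $\sigma=\pm1$ be constant on each $I_i$, with $\sigma\gamma=|\gamma|$ a.e. Then

$$\Gamma\ge\sum_t\sigma(\xi_t)S_t-28\sum_i\sqrt{N_i}.$$

The first sum has mean $N(1-\theta)$ and variance at most $N$. Also $E\sqrt{N_i}\le\min\{NH(I_i),\sqrt{NH(I_i)}\}$. Together with (5), this gives

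$$E|\tilde\theta-\theta|\le2N^{-1/2}+28\sum_i\min\big\{H(I_i),\sqrt{H(I_i)/N}\big\}.$$

The last sum is at least $\sum_iH(I_i)N^{-1/2}=N^{-1/2}$. Since $N>n/2$ and $30\sqrt2<43$, the stated bound follows.

Theorem 1 now yields $\mathcal R_n(m)\asymp r_n(m)$. Finally, $\sqrt n\,r_n(m)$ increases to $\sum_i\sqrt{m_i}$. ∎

**Proof of Theorem 3.** By Cauchy condensation, $\sum_j2^j\sqrt{\ell_j}=\infty$. Split the forests into consecutive finite groups $\mathcal J_1,\mathcal J_2,\ldots$ such that

$$\frac{A\kappa}2\sum_{j\in\mathcal J_l}2^j\sqrt{\ell_j}\ge4l .$$

Start from $\eta^0(u)=b(u/u_0)/2$ and $n_0=1$.

Suppose that $\eta^{l-1}$ is admissible and vanishes on the groups $\mathcal J_l,\mathcal J_{l+1},\ldots$. Group $l$ has finitely many cells, all within a compact subset of $(0,1)$. On each of them $\tau=(n\ell_j)^{-1/2}$ for large $n$, and this tends to zero. Choose $n_l>n_{l-1}$ so large that this formula for $\tau$ holds and that any assignment of values in $[-1,1]$ to these cells:

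- changes $\eta$ by at most $2^{-l}/n_{l-1}$ in the supremum norm;
- changes $f$, $g$ and their first $l$ derivatives by at most $2^{-l}$ in the supremum norm.

Lemma A4, applied to $\eta^{l-1}$, $\mathcal J_l$ and $\hat\theta_{n_l}$, gives an admissible $\eta^l$ under which

$$\Pr\big(\sqrt{n_l}\,|\hat\theta_{n_l}-\theta|\ge2l\big)\ge1/4 .$$

The proof of that lemma selects $\eta^l$ from the support of a positive or an active prior, so no cell in group $l$ has value zero.

Let $\eta=\lim_l\eta^l$. It is admissible, so its pair belongs to $\mathcal F(m)$. Property (i) follows from $|\eta|\le\frac12$ and the derivative bounds. The contact points correspond to $u=0$ and to the endpoints of cells. These accumulate only at $u=1$, that is, at $x=\pm\infty$, which proves (ii).

Finally, $\sup|\eta-\eta^l|\le2^{-l}/n_l$. Replacing $\eta^l$ by $\eta$ thus changes $\theta$ by at most $1/n_l$, and changes the law of the $2n_l$ observations by at most $2^{-l}$ in total variation. Under $\eta$,

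$$\Pr\big(\sqrt{n_l}\,|\hat\theta_{n_l}-\theta|\ge l\big)\ge1/4-2^{-l},$$

which proves (iii). ∎

**Proof of Theorem 4.** We use a Poisson version of the trigonometric estimator of Lepski, Nemirovski and Spokoiny (1999). First let the two sample sizes be independent Poisson variables with mean $n/2$. The counts $D_i,D_i'$ in $I_i$ are then independent Poisson variables. Their means satisfy $\lambda_i+\lambda_i'\le\mu_i:=nm_i$ and $\sum_i|\lambda_i-\lambda_i'|=n(1-\theta)$.

Fix a cell, drop the subscript, and write $x=\lambda-\lambda'$. With $\mathrm i=\sqrt{-1}$, the variable $Z_t=(1+\mathrm it)^D(1-\mathrm it)^{D'}$ satisfies

$$EZ_t=e^{\mathrm itx},\qquad EZ_tZ_{t'}=e^{\mathrm i(t+t')x-tt'(\lambda+\lambda')}.$$

For $\Omega>0$ let

$$V=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}Z_t}{t^2}\,dt,\qquad h(x)=EV=\frac2\pi\int_0^\Omega\frac{1-\cos tx}{t^2}\,dt .$$

Then $|h(x)-|x||\le2/\Omega$, and $|h^{(k)}|\le2\Omega^{k-1}$ for $k\ge1$. Integrate the covariance of the $Z$'s over $\epsilon\le|t|,|t'|\le\Omega$, expand $e^{-tt'(\lambda+\lambda')}-1$, and let $\epsilon\to0$. This gives

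$$\operatorname{var}V=\sum_{k\ge1}\frac{(\lambda+\lambda')^k}{k!}\,h^{(k)}(x)^2\le4\mu e^{\mu\Omega^2}.$$

Put $\Lambda_i=\frac{a-1}2\log(i+1)$. For the finitely many cells with $\mu_i\Lambda_i\ge1$, use $V_i$ with $\Omega_i^2=\Lambda_i/\mu_i$. For the others, set $V_i=0$. The bias in cell $i$ is then at most $2\min\{\mu_i,\sqrt{\mu_i/\Lambda_i}\}$. Since $m_i\le C_0i^{-a}$, the total variance is at most $4n\sum_im_i(i+1)^{(a-1)/2}\le Cn$.

Let $\check\theta$ be $1-\sum_iV_i/n$ truncated to $[0,1]$, and set it to zero if either Poisson sample size exceeds $n$. That event has exponentially small probability. Its contribution and the standard deviation are both $O(n^{-1/2})$, and are absorbed by the first term of the stated series. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A1.** For $0<t\le\frac12$, let $y(t)$ be the least $x$ with $|E\cap[0,x]|=t$. Since $E$ is closed, $y(t)\in E$. Also $y(t')-y(t)\ge t'-t$ for $t'>t$.

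Put $\delta=2^{-s}/(16s)$ and $t_l=(2l-1)/(4s)$ for $l=1,\ldots,s$. Take as nodes the $s$ pairs $y(t_l\pm\delta)$, and let

$$E'=E\setminus\bigcup_{l=1}^s\big(y(t_l-2\delta),\,y(t_l+2\delta)\big).$$

This set is closed, and $|E\setminus E'|=4s\delta=2^{-s-2}$. Each $z\in E'\cup\{-1\}$ lies on the same side of both members of every pair, at distance at least $\delta$ from them. In particular $w(z)>0$.

Nodes in different pairs $l$ and $l'$ are at least $|l-l'|/(2s)-2\delta\ge|l-l'|/(4s)$ apart. So for a node $z_i$ in pair $l$,

$$|w'(z_i)|\ge2\delta\Big\{\frac{(l-1)!\,(s-l)!}{(4s)^{s-1}}\Big\}^2\ge2\delta(8e)^{-2s}.$$

Here we used $(l-1)!(s-l)!\ge2^{1-s}(s-1)!$ and $s!\ge(s/e)^s$. Since $w(-1)\le4^s$,

$$4s|c_i(z)|\le\frac{4s\cdot4^s(8e)^{2s}}{2\delta^2}=512\,s^3(32e)^{2s}\le2^{25s}.\qquad∎$$

**Proof of Lemma A2.** For a complex measure $\nu$ and a probability measure $G$, write $\|\nu\|_G^2=\int|d\nu/dG|^2dG$. If $\nu$ has total mass one, then

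$$\|\nu^{\otimes M}-G^{\otimes M}\|^2_{G^{\otimes M}}=\big(1+\|\nu-G\|_G^2\big)^M-1.\tag{6}$$

Call a law of the data positive or active if it arises from a prior of that kind. Finite mixtures and products of positive laws are positive.

Let $R=2^{T+3}+2$. For each $s\ge0$ we construct a closed set $E_s\subset[\frac14,1]$, a law $G^s$ for the data on an $s$-block, and complex measures $F_z^s$ of total mass one, $z\in\mathbb C$, such that:

(a) $z\mapsto F^s_z$ is entire in the norm $\|\cdot\|_{G^s}$, and
$$\varepsilon_s:=\sup_{|z|\le R}\|F^s_z-G^s\|^2_{G^s}\le2^{-3Ts}/100;$$

(b) $G^s$ is positive, and so is $F^s_z$ for every $z\in E_s$;

(c) $F^s_{-1}$ is active;

(d) $|E_s|\ge\frac12+2^{-s-2}$.

The lemma then follows with $F=F^s_{-1}$ and $G=G^s$.

*The initial step.* Let $E_0=[\frac14,1]$. Let $\eta_1$ be the regression function on a cell of value $1$, and let $G^0$ be the corresponding law. Define

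$$\frac{dF^0_z}{dG^0}=\prod_{(U,S)}\frac{1+zS\eta_1(U)}{1+S\eta_1(U)},$$

with the product taken over the observations in the cell. For real $z\in[-1,1]$, $F_z^0$ is the law for a cell of value $z$. The exponential formula for Poisson processes shows that $F_z^0$ has mass one and that

$$1+\|F^0_z-G^0\|_{G^0}^2=\exp\Big\{4n|z-1|^2\int\frac{\eta_1^2}{1-\eta_1^2}\Big\}\le\exp\{6A^2|z-1|^2\}.$$

The density is a polynomial in $z$ for each realization and is locally bounded in $L^2$, so it is entire as an $L^2$-valued function. Choose $A\le\frac12$ with $\exp\{6A^2(R+1)^2\}\le1.01$. Then (a)–(d) hold for $s=0$.

*The inductive step.* Write $F_z=F_z^{s-1}$ and $G=G^{s-1}$. Apply Lemma A1 to $E_{s-1}$ and let $E_s=E'$. This gives (d). Define

$$\Delta_z=\frac{w(-1)}{w(z)}F_z-\sum_{i=1}^{2s}c_i(z)F_{z_i},\qquad\bar G=\frac12G+\frac1{4s}\sum_{i=1}^{2s}F_{z_i},$$

$$B_z=\bar G+p_s\Delta_z,\qquad F^s_z=B_z^{\otimes M_s},\qquad G^s=\bar G^{\otimes M_s}.$$

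The residues of $\Delta_z$ at the nodes cancel, so $\Delta_z$ extends to an entire function. Partial fractions give $\sum_ic_i(z)=w(-1)/w(z)$. Hence $\Delta_z$ has mass zero, and it is unchanged if $G$ is subtracted from every $F$ in its definition.

To verify (b) and (c), let $z\in E_s\cup\{-1\}$ and write

$$B_z=\frac12G+\sum_{i=1}^{2s}\Big\{\frac1{4s}-p_sc_i(z)\Big\}F_{z_i}+p_s\frac{w(-1)}{w(z)}F_z .$$

The coefficients sum to one, and they are nonnegative by Lemma A1. The laws $G$ and $F_{z_i}$ are positive, so $G^s$ is positive. If $z\in E_s\subset E_{s-1}$, then $F_z$ is positive too, which proves (b). If $z=-1$, the coefficient of $F_{-1}$ is exactly $p_s$, which proves (c).

To verify (a), let $|z|=R$. The residue theorem gives

$$\frac{\Delta_z}{w(-1)}=\frac{F_z-G}{w(z)}-\frac1{2\pi\mathrm i}\oint_{|\zeta|=R/2}\frac{F_\zeta-G}{(z-\zeta)\,w(\zeta)}\,d\zeta .$$

On both circles $|w|\ge(R/2-1)^{2s}=2^{2s(T+2)}$. Also $|z-\zeta|\ge R/2$ and $w(-1)\le4^s$. Therefore

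$$\|\Delta_z\|_G\le2\cdot4^s\,2^{-2s(T+2)}\sqrt{\varepsilon_{s-1}}\le\tfrac12\,2^{-2Ts}\sqrt{\varepsilon_{s-1}} .$$

By the maximum principle, the same bound holds for $|z|\le R$.

Since $\bar G\ge G/2$, we have $\|\cdot\|^2_{\bar G}\le2\|\cdot\|_G^2$. Thus $B_z$ is entire in $\|\cdot\|_{\bar G}$, its tensor power is entire in $\|\cdot\|_{G^s}$, and

$$\|B_z-\bar G\|^2_{\bar G}\le\tfrac12\,2^{-4Ts}\varepsilon_{s-1}\qquad(|z|\le R).$$

Now use (6) and the inequality $(1+x)^M-1\le2Mx$, valid for $0\le Mx\le1$. We obtain $\varepsilon_s\le2^{-3Ts}\varepsilon_{s-1}$, which proves (a). ∎

**Proof of Lemma A3.** (a) Fix $i$, and count the intervals in (4) that are longer than $m_i$. Forest $j$ has at most $C_12^j$ intervals in all, and at most $C_12^j(\ell_j/m_i)^q$ of them are longer than $m_i$. By A2 and $aq>1$, the total count is at most

$$\sum_{2^{j+j_0}\le i}C_12^j+\sum_{2^{j+j_0}>i}C_1C_0^q\,2^j\Big(\frac i{2^{j+j_0}}\Big)^{aq}\le C\,2^{-j_0}i,$$

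where $C$ does not depend on $j_0$. For large $j_0$ this is at most $i/8$.

Map these intervals, together with $[0,u_0)$, back to the line. The result is a sign partition. For $i\ge3$, at most $2+2\lfloor i/8\rfloor\le i-1$ of its members have pooled probability greater than $m_i$. For $i\le2$, none has. Listing the members in decreasing order of probability gives $H(I_i)\le m_i$.

(b) Consider forest $j$, and let $s=s(j)$. Let $Z_h$ be its number of active $h$-blocks. Then $Z_s=d_j$, and given $Z_s,\ldots,Z_h$, the count $Z_{h-1}$ is binomial with parameters $Z_hM_h$ and $p_h$. Thus $EZ_h=2^j/K_h$, and $Z_h/EZ_h$ is a martingale as $h$ decreases from $s$ to $0$. Its terminal variance is at most

$$\sum_{h<s}\frac1{EZ_h}\le\frac2{d_jk_s}.$$

By the maximal inequality,

$$\tfrac12\le Z_hK_h2^{-j}\le2\qquad\text{for }0\le h\le s,\tag{7}$$

except with probability at most $8/(d_jk_s)$. For a given $s$, the numbers $d_j$ are distinct powers of two. So these probabilities sum over all forests to at most $16\sum_{s\ge1}2^{-8s}<1/8$.

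Suppose that (7) holds. There are then at least $2^{j-1}$ cells of value $-1$. Split the forest into these cells and, within each active $(h+1)$-block, the maximal runs of inactive $h$-blocks. On every such run $\eta\ge0$. For each $h<s$ there are at most $Z_h+Z_{h+1}\le4\cdot2^jL_h^{-\alpha}$ runs, each of length at most $L_{h+1}\ell_j$. Together with $Z_0\le2\cdot2^j$, this gives (4). ∎

**Proof of Lemma A4.** Keep $\eta=\eta^0$ outside the forests in $\mathcal J$. Under the null, draw their constituent blocks independently from the positive priors of Lemma A2. Under the alternative, use the active priors.

For each $s$ we have $\sum_{j:s(j)=s}d_j\le k_{s+1}\le2^{T(s+1)}$. The $\chi^2$ divergence between the two marginal laws in the Poisson experiment is therefore at most

$$\exp\Big\{\frac1{100}\sum_{s\ge1}2^{T(s+1)-3Ts}\Big\}-1\le e^{1/100}-1 .$$

Their total variation distance is consequently less than $1/16$. The Poisson sample size is independent of $\eta$, and is at least $2n$ with probability at least $\frac12$. On that event we can select $2n$ observations at random. Hence the total variation distance in the original experiment is at most $1/8$.

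Let $D$ be the integral of $\eta_-$ over the forests in $\mathcal J$, and let $D_0$ be the known integral of $\eta^0_-$ over the rest of $[0,1)$. Under the null, $\eta$ is admissible and $D=0$. Under the alternative, Lemma A3(b) shows that with probability at least $7/8$, $\eta$ is admissible and $D\ge\rho$.

Let $\bar S$ be the mean of the $2n$ labels, and put $\hat D=(1-\hat\theta-\bar S)/2-D_0$. The test that rejects when $\hat D\ge\rho/2$ has error probabilities summing to at least $7/8$. Discarding the exceptional event under the alternative costs at most $1/8$. So some admissible $\eta$ in the support of one of the two priors satisfies

$$\Pr\big(|\hat D-D|\ge\rho/2\big)\ge3/8 .$$

By (3), $2|\hat D-D|\le|\hat\theta-\theta|+|\bar S-\int\eta|$. Chebyshev's inequality gives

$$\Pr\Big(\Big|\bar S-\int\eta\Big|\ge\rho/2\Big)\le\frac2{n\rho^2}\le\frac18 .$$

It follows that $\Pr(|\hat\theta-\theta|\ge\rho/2)\ge1/4$. ∎

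## References

[1] Anderson, G. (2004), "Toward an empirical analysis of polarization," *Journal of Econometrics* 122, 1–26.

[2] Anderson, G., O. Linton and Y.-J. Whang (2009), "Nonparametric estimation of a polarization measure," Working Paper 363, Department of Economics, University of Toronto.

[3] Antos, A., L. Devroye and L. Györfi (1999), "Lower bounds for Bayes error estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence* 21, 643–645.

[4] Arias-Castro, E., E. J. Candès, H. Helgason and O. Zeitouni (2008), "Searching for a trail of evidence in a maze," *Annals of Statistics* 36, 1726–1757.

[5] Cai, T. T. and M. G. Low (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics* 39, 1012–1041.

[6] Diakonikolas, I., D. M. Kane and V. Nikishkin (2015), "Optimal algorithms and lower bounds for testing closeness of structured distributions," *Proceedings of FOCS 2015*; arXiv:1508.05538.

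[7] Dudley, R. M. (1999), *Uniform Central Limit Theorems*, Cambridge University Press.

[8] Han, Y., J. Jiao and R. Mukherjee (2020), "On estimation of $L_r$-norms in Gaussian white noise models," *Probability Theory and Related Fields* 177, 1243–1294.

[9] Jiao, J., Y. Han and T. Weissman (2018), "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory* 64, 6672–6706.

[10] Juditsky, A. and A. Nemirovski (2002), "On nonparametric tests of positivity/monotonicity/convexity," *Annals of Statistics* 30, 498–527.

[11] Lepski, O., A. Nemirovski and V. Spokoiny (1999), "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields* 113, 221–253.

[12] Scott, C. and R. D. Nowak (2006), "Minimax-optimal classification with dyadic decision trees," *IEEE Transactions on Information Theory* 52, 1335–1353.

[13] Valiant, G. and P. Valiant (2011), "The power of linear estimators," *Proceedings of FOCS 2011*, 403–412.

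[14] Weitzman, M. (1970), "Measures of overlap of income distributions of white and Negro families in the United States," Technical Paper 22, U.S. Bureau of the Census.
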